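# The Growth of Memory in Finitely Branching Mean-Payoff and Total-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic two-player games on finitely branching, possibly infinite graphs with rational weights. We ask how many memory states a winning strategy must use during the first $n$ steps from a given initial vertex. Two of the twelve classical mean-payoff and total-payoff objectives are known to need no memory. For each of the other ten, we determine exactly which growth rates suffice.

For total payoff, every unbounded rate suffices, however slow, so neither steps nor rewards have to be counted. This fails for mean payoff. The objective "$\limsup\ge0$" requires linear growth, so the known step-counter strategies have the optimal rate among all memory structures. For "$\liminf\ge0$" and "$\limsup>0$", a rate $g$ suffices if and only if $g(n)/n\to\infty$. The lower bounds hold for rational weights in $[-1,1]$.

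## 1 Introduction

In a game on a graph, two players move a token along the edges of an *arena* forever. Player 1 wins if the sequence of edge labels belongs to her *objective*. In reactive synthesis, a winning strategy is a controller, and its memory is the storage that the controller needs.

**Strategy complexity.** On finite arenas, mean-payoff and total-payoff games can be won without memory [5, 6]. On infinite arenas, most variants need infinite memory, and a finer measure is required to compare them. Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove [2] asked which infinite memory structures are enough. They studied the *step counter*, which stores the time elapsed.

We allow every memory structure and measure its growth. Let $\mathrm{mem}_\sigma(n)$ be the number of memory states that a strategy $\sigma$ can reach within $n$ steps from the initial vertex. A step counter has growth $n+1$, and adding finite memory gives $O(n)$. Memory has previously been measured as a function of time in stochastic models, including the Big Match [8] and countable Markov decision processes [11].

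**Quantitative objectives.** An overline denotes $\limsup$ and an underline denotes $\liminf$. The mean payoff $\mathsf{MP}$ gives four objectives, with the conditions $\ge0$ and $>0$. The total payoff $\mathsf{TP}$ gives eight, since the conditions $>-\infty$ and $=+\infty$ are also of interest.

The objectives $\underline{\mathsf{MP}}_{>0}$ and $\underline{\mathsf{TP}}_{>-\infty}$ need no memory (see [12] and [2, Table 1]). The same holds for $\underline{\mathsf{TP}}_{=+\infty}$ when the weights are integers [3]. For finitely branching arenas, the following is shown in [2].

- A step counter suffices for $\overline{\mathsf{MP}}_{\ge0}$ and $\overline{\mathsf{TP}}_{=+\infty}$.
- A step counter and one bit suffice for $\overline{\mathsf{TP}}_{\ge0}$.
- A step counter and finite memory do not suffice for $\underline{\mathsf{TP}}_{\ge0}$ and $\underline{\mathsf{TP}}_{>0}$.

That paper leaves open $\underline{\mathsf{MP}}_{\ge0}$, $\overline{\mathsf{MP}}_{>0}$, $\overline{\mathsf{TP}}_{>0}$ and $\underline{\mathsf{TP}}_{=+\infty}$. Thus linear growth was known to suffice for three of the ten objectives that need memory. For the other seven, with rational weights, we know of no earlier upper bound on the growth that is independent of the arena.

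**Our contributions.** A *rate* is a non-decreasing function $g\colon\mathbb N\to\mathbb N_{\ge1}$. It *suffices* for an objective if, in every finitely branching arena with rational weights and from every vertex that Player 1 wins, she has a winning strategy $\sigma$ with $\mathrm{mem}_\sigma=O(g)$.

**Theorem 1.** *Over finitely branching arenas with rational weights, a rate $g$ suffices*

1. *for any of the seven total-payoff objectives other than $\underline{\mathsf{TP}}_{>-\infty}$ if and only if $g$ is unbounded;*
2. *for $\overline{\mathsf{MP}}_{\ge0}$ if and only if $\liminf_n g(n)/n>0$;*
3. *for $\underline{\mathsf{MP}}_{\ge0}$, and likewise for $\overline{\mathsf{MP}}_{>0}$, if and only if $g(n)/n\to\infty$.*

| Objectives | Sufficient rates | Upper bound | Lower bound |
|---|---|---|---|
| $\underline{\mathsf{MP}}_{>0}$, $\underline{\mathsf{TP}}_{>-\infty}$ | all | [12, 2] | |
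| the other seven $\mathsf{TP}$ objectives | $\omega(1)$ | Theorem 10 | Lemma 2, using [2] |
| $\overline{\mathsf{MP}}_{\ge0}$ | $\Omega(n)$ | [2] | Lemma 3 |
| $\underline{\mathsf{MP}}_{\ge0}$, $\overline{\mathsf{MP}}_{>0}$ | $\omega(n)$ | Corollary 9 | Theorems 5 and 6 |

*Table 1. Memory growth over finitely branching arenas with rational weights.*

The theorem locates the step counter among all memory structures.

- For total payoff, a step counter is far larger than necessary. For example, $\log^* n$ states suffice, even for the objectives that a step counter with finite memory cannot win.
- For $\overline{\mathsf{MP}}_{\ge0}$, a step counter has the optimal rate.
- For $\underline{\mathsf{MP}}_{\ge0}$ and $\overline{\mathsf{MP}}_{>0}$, no memory structure of linear growth suffices. In particular, a step counter with finite memory does not, which answers the question of [2] for these objectives. A step counter with an arbitrarily slowly growing number of extra modes does suffice.

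As in [2], memory structures read edges and may depend on the arena. We count their states and make no claim about the cost of computing updates.

Our upper bounds keep a short record of the thresholds crossed during each of a sequence of very long epochs. They combine this record with several existing ideas. Imitating a worst history comes from [4] and [2, Lemma 14], and virtual histories are also used in [9]. Recovering a branch of a strategy tree from information that stabilises appears in [7]. Removing cycles from a stack goes back to [5]; see also [1].

**Structure.** Section 2 fixes the notation, and Section 3 proves the lower bounds, with one case deferred to the appendix. Section 4 introduces records. Sections 5 and 6 apply them to mean payoff and total payoff.

## 2 Preliminaries

**Games.** An *arena* is a directed graph whose vertices are divided between Player 1 and Player 2. Each edge $e$ has a weight $w(e)\in\mathbb Q$. Throughout, every vertex has a finite, non-zero number of outgoing edges, and an initial vertex $v_0$ is fixed. A *history* is a finite path from $v_0$, and a *play* is an infinite one. We write $|h|$ for the length of a history and $\pi_{\le n}$ for the prefix of length $n$ of a history or play $\pi$.

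**Strategies.** A *strategy* of a player chooses an outgoing edge after each history ending in a vertex of that player. A strategy of Player 1 is *winning* if all plays consistent with it satisfy the objective.

A *memory structure* consists of a set of states, an initial state, and an update function that maps a state and an edge to a state. A strategy is *based on* it if its choices depend only on the current vertex and state. For such a strategy $\sigma$, let $\mathrm{mem}_\sigma(n)$ be the number of states reached by consistent histories of length at most $n$. This number is finite. Hence, for a rate $g$, the bound $\mathrm{mem}_\sigma=O(g)$ means that $\mathrm{mem}_\sigma(n)\le c\,g(n)$ for some $c$ and all $n$.

We use two classical results. In a game with a Borel objective, one of the players has a winning strategy [10]. In a parity game with finitely many priorities, on any arena, the winner has a memoryless winning strategy [14].

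**Quantitative objectives.** Let $\mathsf{TP}(h)$ be the sum of the weights of $h$, which we call its *payoff*. Let $\mathsf{MP}(h)=\mathsf{TP}(h)/|h|$, with value $0$ on the empty history. For a real-valued function $X$ on histories, put
$$\overline X(\pi)=\limsup_n X(\pi_{\le n}),\qquad \underline X(\pi)=\liminf_n X(\pi_{\le n}).$$
A subscript turns these into objectives. For instance, $\underline{\mathsf{MP}}_{\ge0}$ consists of the plays with $\underline{\mathsf{MP}}(\pi)\ge0$.

## 3 Lower bounds

A *ramp* of payoff $q\ne0$ is a path of $\lceil|q|\rceil$ edges of equal weight whose sum is $q$. Its weights lie in $[-1,1]$.

**Lemma 2.** *For each total-payoff objective other than $\underline{\mathsf{TP}}_{>-\infty}$, there is an arena with rational weights in $[-1,1]$ that Player 1 wins, but not with finite memory.*

*Proof.* Replacing edges by ramps changes neither $\overline{\mathsf{TP}}$, nor $\underline{\mathsf{TP}}$, nor the existence of a finite-memory winning strategy. We may therefore use arbitrary weights. The objectives $\underline{\mathsf{TP}}_{\ge0}$ and $\underline{\mathsf{TP}}_{>0}$ are covered by [2, Theorem 10], and $\underline{\mathsf{TP}}_{=+\infty}$ is treated in Appendix A.

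For the four $\limsup$ objectives we use a one-player arena of a familiar kind (compare [13, Section 8.10]). Take a chain $v_0\to v_1\to\cdots$ with weights $-1$. From each $v_j$ with $j\ge1$, add a two-edge path back to $v_0$ with weights $2j$ and $-j-1$. The excursion through $v_j$ peaks at $j$ and has payoff $-1$.

Taking $j=2,4,6,\dots$ achieves $\overline{\mathsf{TP}}=+\infty$. A finite-memory strategy either eventually stays on the chain or produces an ultimately periodic sequence of excursions. In both cases the payoff tends to $-\infty$. ∎

For mean payoff, Player 1 may have to repeat a slightly negative cycle many times and then leave it. This forces her to count.

**Lemma 3.** *Let $g$ be a rate with $\liminf_n g(n)/n=0$. There is a one-player arena with weights in $\{-1,0\}$ in which Player 1 wins $\underline{\mathsf{MP}}_{\ge0}$, but no strategy of growth $O(g)$ wins $\overline{\mathsf{MP}}_{\ge0}$.*

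*Proof.* Choose integers $D_0=1$ and $D_r\ge4D_{r-1}$ with $g(3D_r)\le D_r/r^3$ for $r\ge1$. Join $v_{r-1}$ to $v_r$ by a path of $D_r$ edges of weight $-1$. At each $v_r$ with $r\ge1$, attach a cycle of length $r$ with weights $0,\dots,0,-1$. *Stage $r$* lasts from the arrival at $v_r$ to the arrival at $v_{r+1}$.

If Player 1 takes the cycle at $v_r$ exactly $D_{r+1}$ times, every prefix of stage $r$ has mean at least $-2/r$. The mean payoff then tends to $0$.

Suppose that $\sigma$ wins $\overline{\mathsf{MP}}_{\ge0}$ and $\mathrm{mem}_\sigma\le cg$. It leaves every cycle eventually, so its states at different visits to the same $v_r$ are distinct.

Let $s\ge c$ and consider the first $3D_s$ steps. The play cannot reach $v_{s+1}$ in this time. It visits each of $v_1,\dots,v_s$ at most $cD_s/s^3$ times, so it spends at most $cD_s/s\le D_s$ steps on cycles. The paths leading to $v_s$ have total length at most $4D_s/3$. Hence the play has left $v_s$ for good by time $3D_s$.

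Every history ending in stage $s$ therefore has at most $cD_s/s$ edges of weight $0$, and it has length at least $D_s$. The mean payoff tends to $-1$, a contradiction. ∎

**Counting while remembering.** To rule out linear growth, we make Player 1 count while remembering one of $k$ indices. Fix a rate $g$ such that $g(n)/n$ does not tend to infinity, and take $A$ with $g(n)\le An$ for infinitely many $n$. For any such $n\ge9k$, the number $L=\lfloor n/(9k)\rfloor$ satisfies $g(9kL)\le18AkL$. For each $k\ge2$ we can therefore choose integers $L_0=1,L_1,L_2,\dots$ such that
$$L_r\ge11kr^2L_{r-1}\quad\text{and}\quad g(9kL_r)\le18AkL_r\qquad(r\ge1).\tag{1}$$

The next two arenas share a frame. Player 2 starts on an infinite chain with weights $1$, and loses if he stays there. With the $k$-th step, for any $k\ge2$, he may enter *component $k$*.

A component is played in rounds $r=1,2,\dots$. Its vertices store $k$, $r$ and finitely many *counters*. The counters start at $k$, and increments take effect at the end of a round. They belong to the arena and cost no memory. With $L=L_r$, round $r$ proceeds as follows.

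1. There are $L$ edges of weight $0$.
2. Player 2 picks $i\in\{1,\dots,k\}$, and the play follows *branch $i$*. All branches end at the same vertex $x$.
3. At $x$, Player 2 either *interrupts* or moves to a vertex $y$. At $y$, Player 1 either *returns* to $x$ or *leaves*.
4. After an interruption, Player 1 *names* some $j\in\{1,\dots,k\}$.

Each arena specifies the branches, the weight of a return, and the end of the round. Every other choice is a single edge of weight $0$. In both arenas, a branch has length at most $(2k+2)L$. Besides step 1, the branch and the completed loops through $y$, a round contains at most five single edges and at most one ramp, of length at most $(2k+1)L$.

Call round $r$ *punctual* if it starts by time $L_r/r$. Round 1 is punctual. From (1) and the lengths above we obtain two facts.

- The payoff before a punctual round has absolute value at most $L/r$.
- A punctual round with $t$ returns ends by time $7kL+2t$. If $t\le2rkL$, the next round is punctual.

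**Lemma 4.** *Let $\mathrm{mem}_\sigma\le cg$ and $k>18Ac$. After any history consistent with $\sigma$ that reaches the start of a punctual round of component $k$, one of the following holds.*

1. *For some $i$, if Player 2 picks $i$ and does not interrupt, then $\sigma$ leaves after fewer than $kL$ returns.*
2. *For some $i$, if Player 2 picks $i$ and does not interrupt, then $\sigma$ never leaves.*
3. *Player 2 can pick some $i$ and interrupt after fewer than $kL$ returns so that $\sigma$ names $j\ne i$.*

*Proof.* Suppose that case 1 fails. For $1\le i\le k$ and $0\le t<kL$, let $m_{i,t}$ be the memory state at $x$ after branch $i$ and $t$ returns. These states are reached by time $9kL$, and
$$\mathrm{mem}_\sigma(9kL)\le18AckL<k^2L.$$
So $m_{i,t}=m_{i',t'}$ for two different pairs. If $i=i'$, the states at $x$ repeat periodically, which gives case 2. Otherwise, interrupting in either situation produces the same $j$. This $j$ differs from $i$ or from $i'$, which gives case 3. ∎

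**Theorem 5.** *If $g(n)/n$ does not tend to infinity, there is an arena with rational weights in $[-1,1]$ in which Player 1 wins $\underline{\mathsf{MP}}_{\ge0}$, but not with growth $O(g)$.*

*Proof.* Use the frame with counters $a_1,\dots,a_k$ and the following rules.

- Branch $i$ is a ramp of payoff $-L/a_i$ followed by a ramp of payoff $L/a_i+iL$.
- A return has weight $-1/r$.
- Naming $j$ leads to a ramp of payoff $-jL$ and increments $a_j$.
- Leaving leads to a ramp of payoff $-(k+1)L$ and increments all counters.

*Player 1 wins.* She names $j=i$ if interrupted, and otherwise leaves after $rL$ returns. Measure payoff and time from the start of the round. On the branch, the payoff is at least $-L/a_i$ and at least $L$ steps have passed. After $t$ returns, and on the ramp following an interruption, the payoff is at least $-t/r$ and at least $2t$ steps have passed. After leaving, the payoff is at least $-(k+1)L$ and at least $2rL$ steps have passed.

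Every prefix of the round thus has mean at least $-\max(1/a_i,k/r)$. The counter $a_i$ is incremented whenever $i$ is picked, so these bounds tend to $0$. Hence $\underline{\mathsf{MP}}\ge0$.

*Growth $O(g)$ loses.* Let $\mathrm{mem}_\sigma\le cg$. Player 2 enters a component $k>18Ac$ and applies Lemma 4 in every round. If case 2 ever occurs, he obtains mean payoff $-1/(2r)$ and wins. Otherwise he follows case 1 or case 3 in each round. All rounds are then punctual and end by time $9kL$.

A round has payoff at most $-L$ in case 1, and also in case 3 when $j>i$. If there are infinitely many such rounds, then $\underline{\mathsf{MP}}\le-1/(9k)$.

Otherwise, almost all rounds are in case 3 with $j<i$. For the largest index $i$ picked infinitely often, $a_i$ is eventually constant. Each time $i$ is picked, the payoff falls to at most $L/r-L/a_i$ by time $9kL$. Hence $\underline{\mathsf{MP}}\le-1/(9ka_i)<0$. ∎

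**Theorem 6.** *If $g(n)/n$ does not tend to infinity, there is an arena with rational weights in $[-1,1]$ in which Player 1 wins $\overline{\mathsf{MP}}_{>0}$, but not with growth $O(g)$.*

*Proof.* Use the frame with counters $a_1,\dots,a_k,b$. Branch $i$ is a ramp of payoff $L/a_i$ followed by a ramp of payoff $-L/a_i-2iL$. A return has weight $1/b$. Player 1 now names an index $j$ after leaving as well as after an interruption. Player 2 then *accepts* or *tests* it.

- Accepting increments $a_1,\dots,a_{j-1}$.
- Testing after she has left leads to a ramp of payoff $2jL-kL/b$ and increments $a_1,\dots,a_k$.
- Testing after an interruption leads to a ramp of payoff $(2j+1)L$ and increments $a_1,\dots,a_k$ and $b$.

*Player 1 wins.* She always names $j=i$, and leaves after $2kL$ returns. All rounds are punctual and end by time $11kL$. There are three possibilities.

- There are infinitely many tests after interruptions. Each such round has payoff at least $L$.
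- There are finitely many of those, but infinitely many tests after leaving. Each such round has payoff $kL/b$, and $b$ is eventually constant.
- Player 2 eventually always accepts. For the largest index $i$ picked infinitely often, $a_i$ is eventually constant, and branch $i$ peaks at $L/a_i$.

In each case there is $\gamma>0$ such that infinitely many rounds have a prefix of payoff at least $\gamma L$. Hence $\overline{\mathsf{MP}}\ge\gamma/(11k)$.

*Growth $O(g)$ loses.* Let $\mathrm{mem}_\sigma\le cg$. Player 2 enters a component $k>18Ac$ and follows a case of Lemma 4 in every round.

In cases 1 and 3, he accepts if $j>i$ and tests otherwise. Either way $a_i$ is incremented. Since $b\ge k$, the $t<kL$ returns contribute $t/b\le L$. A test in case 1 ends the round with payoff
$$2(j-i)L+(t-kL)/b\le0.$$
A test in case 3 has $j<i$ and ends the round with payoff
$$(2j+1-2i)L+t/b\le0.$$
So no prefix of the round has payoff above $L/a_i$. Put $\varepsilon_r=1/a_i+1/r$.

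In case 2, he interrupts after $t=rkL$ returns and tests, so all counters are incremented. The returns contribute at most $1/b$ to the mean payoff. The final ramp contributes at most $(2k+1)L/(2t)\le2/r$. Put $\varepsilon_r=1/a_i+1/b+3/r$.

All rounds are punctual. After step 1 of round $r$, the part of the play before that round contributes at most $1/r$ to the mean payoff. The mean payoff is therefore at most $\varepsilon_r$ from then until the end of step 1 of round $r+1$. There are finitely many counters, and each counter appearing in $\varepsilon_r$ is incremented in round $r$. Thus $\varepsilon_r\to0$ and $\overline{\mathsf{MP}}\le0$. ∎

## 4 Records

Both upper bounds use a summary of a sequence that determines its $\liminf$ and $\limsup$ and can grow as slowly as we wish.

Enumerate as $I_1,I_2,\dots$ the intervals $(q,+\infty)$ and $(-\infty,q)$ with $q\in\mathbb Q$. Consider a sequence of pairs $(k_t,x_t)\in\mathbb N\times\mathbb R$, indexed by $t\ge1$, in which the *epochs* $k_t$ are non-decreasing. Its *log* is
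$$\Lambda=\{(i,k_t)\mid 1\le i\le k_t\text{ and }x_t\in I_i\},$$
where $t$ ranges over the indices of the sequence.

The *record* of a sequence of length $n\ge1$ is $(k_n,\Lambda)$, and that of the empty sequence is $(0,\emptyset)$. There are at most $2^{k^2}$ records of epoch $k$. When a pair is appended, the new record depends only on that pair and the old record.

An *epoch function* $\mathrm{ep}$ maps histories to $\mathbb N$, is $0$ on the empty history, and does not decrease when a history is extended. Given $\mathrm{ep}$ and a real-valued function $X$ on histories, the record of a history $h$ is the record of the sequence
$$\big(\mathrm{ep}(h_{\le t}),X(h_{\le t})\big)_{1\le t\le|h|}.$$

**Lemma 7.** *Let $T$ be a prefix-closed set of histories such that $\mathrm{ep}$ tends to infinity along each infinite branch of $T$. Let $(k_t,x_t)_{t\ge1}$ have non-decreasing, unbounded epochs. Suppose that, for every $n$, its first $n$ terms have the same record as some $h_n\in T$. Then $T$ has an infinite branch $\rho$ with*
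$$\underline X(\rho)=\liminf_t x_t\quad\text{and}\quad\overline X(\rho)=\limsup_t x_t.$$

*Proof.* The histories $h_n$ have unbounded epochs, so their prefixes form an infinite, finitely branching tree. Let $\rho$ be an infinite branch of this tree.

Fix $k$. Take a prefix $h$ of $\rho$ whose epoch exceeds $k$, and an $h_n$ extending $h$. Then $k_n>k$. Log entries with second coordinate $k$ cannot be added once the epoch exceeds $k$. These entries are therefore the same for $\rho$, for $h$, for $h_n$, and for the whole given sequence. So $\rho$ and the given sequence have the same log.

When the epochs tend to infinity, the values lie in $I_i$ infinitely often if and only if the log contains $(i,k)$ for infinitely many $k$. Hence $(X(\rho_{\le t}))_t$ and $(x_t)_t$ visit the same intervals $I_i$ infinitely often. These intervals determine both limits. ∎

## 5 Mean-payoff objectives

Adapting a term of [2], call $X$ *step-monotonic* if $X(h)\le X(h')$ implies $X(he)\le X(h'e)$ whenever $h$ and $h'$ have the same length and last vertex. Both $\mathsf{MP}$ and $\mathsf{TP}$ have this property. The following simulation result does not refer to any objective.

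**Theorem 8.** *In a finitely branching arena, let $X$ be step-monotonic, let $f$ be an unbounded rate, and let $\sigma$ be any strategy of Player 1. She has a strategy $\tau$, using a step counter and at most $f(n)$ further modes at step $n$, with the following property. For every play $\pi$ consistent with $\tau$, there is a play $\rho$ consistent with $\sigma$ such that $\underline X(\rho)\le\underline X(\pi)$ and $\overline X(\rho)\le\overline X(\pi)$.*

*Proof.* Choose $1\le n_1<n_2<\cdots$ with $f(n_k)\ge2^{k^2}$. Let $\mathrm{ep}(h)$ be the number of $k$ with $n_k\le|h|$. Histories of length $n$ then have at most $f(n)$ different records. These records are the modes of $\tau$.

Let $T$ be the set of histories consistent with $\sigma$. For each triple $(v,n,m)$ of a last vertex, a length and a record that occurs in $T$, choose a representative in $T$ with least $X$. It exists by finite branching.

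Suppose that the play is at $v$, at step $n$, in mode $m$, and let $h$ be the representative of this triple. If $v$ belongs to Player 1, then $\tau$ plays $\sigma(h)$. When an edge $e$ is taken by either player, the mode becomes the record of $he$. Since $he\in T$, the new triple again has a representative.

Let $\pi=e_1e_2\cdots$ be consistent with $\tau$, and let $h_n$ be the representative at step $n$. Put $x_n=X(h_{n-1}e_n)$ and $k_n=\mathrm{ep}(h_n)$. Minimality and step-monotonicity give, by induction,
$$X(h_n)\le x_n\le X(\pi_{\le n}).$$
Also by induction, $h_n$ has the record of $(k_t,x_t)_{t\le n}$. Lemma 7 provides the required play $\rho$. ∎

**Corollary 9.** *Let $g$ be a rate with $g(n)/n\to\infty$. If Player 1 wins $\underline{\mathsf{MP}}_{\ge0}$ or $\overline{\mathsf{MP}}_{>0}$ in a finitely branching arena, she has a winning strategy $\tau$ with $\mathrm{mem}_\tau(n)\le\max(n+1,g(n))$ for all $n$.*

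*Proof.* Apply Theorem 8 to a winning strategy, with $X=\mathsf{MP}$ and
$$f(n)=\max\Big(1,\Big\lfloor\inf_{m\ge n}\frac{g(m)}{m+1}\Big\rfloor\Big).$$
The resulting strategy wins, and it uses at most $(n+1)f(n)$ states within $n$ steps. ∎

## 6 Total-payoff objectives

For total payoff, the step counter can be removed as well.

**Theorem 10.** *Let $g$ be an unbounded rate, and consider any of the eight total-payoff objectives in a finitely branching arena with rational weights. If Player 1 wins from $v_0$, she has a winning strategy $\tau$ with $\mathrm{mem}_\tau(n)\le g(n)$ for all $n$.*

Without a clock, we define epochs by how far the play has strayed from $v_0$. An epoch may now last forever, and a worst history need not exist. We deal with both problems by passing to a game that stops at the first repetition of a vertex together with a record.

Write the objective as
$$\operatorname{Lim}_n\mathsf{TP}(\pi_{\le n})\in U,$$
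where $\operatorname{Lim}$ is $\liminf$ or $\limsup$. The set $U\subseteq[-\infty,+\infty]$ is upward closed, contains $+\infty$ and omits $-\infty$.

**Positions.** Choose $1\le n_1<n_2<\cdots$ with $g(n_k)\ge(k+1)2^{k^2}$. Let $\mathrm{ep}(h)$ be the number of $k$ such that $h$ visits a vertex at graph distance at least $n_k$ from $v_0$. We take records with $X=\mathsf{TP}$.

The *position* of a history is the pair of its last vertex and its record. There are finitely many positions of each epoch. The position of $he$ depends only on the position of $h$, on $\mathsf{TP}(h)$ and on $e$.

A history is *simple* if its prefixes have pairwise different positions. There are finitely many simple histories of each epoch. In particular, the epoch tends to infinity along any play whose prefixes are all simple.

**Lassos.** If $h$ is simple and $he$ is not, we call $he$ a *lasso*. It has a unique decomposition $he=uc$ in which $u$ is a proper prefix with the same position as $he$. The *value* of the lasso is the $\operatorname{Lim}$ of the payoffs along $uc^\omega$. The lasso is *good* if its value is in $U$, and *bad* otherwise. Good lassos have $\mathsf{TP}(c)\ge0$, and bad ones have $\mathsf{TP}(c)\le0$.

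For simple $h$, put $h\oplus e=he$ if $he$ is simple, and $h\oplus e=u$ if $he=uc$ is a lasso. In both cases, $h\oplus e$ is simple and has the position of $he$. Thus removing a cycle never erases an entry of the log.

**Lemma 11.** *Let $h_0,h_1,\dots$ be simple histories of bounded epoch with $h_n=h_{n-1}\oplus e_n$. If every removed cycle has payoff $0$, then $\operatorname{Lim}_n\mathsf{TP}(h_n)$ is the value of one of the lassos formed.*

*Proof.* View $h_n$ as a stack of edges. Only finitely many stacks and lassos occur. Call a lasso *recurrent* if it is formed infinitely often. As the height of the stack is bounded, all but finitely many pushed edges are popped as part of the cycle of a recurrent lasso. Conversely, different occurrences of a lasso pop different pushes.

While $e_n$ is on the stack, the part of the stack ending with it has payoff $\mathsf{TP}(h_{n-1}e_n)=\mathsf{TP}(h_n)$. So the numbers occurring infinitely often in $(\mathsf{TP}(h_n))_n$ are exactly the numbers $\mathsf{TP}(uc')$, where $uc$ is recurrent and $c'$ is a non-empty prefix of $c$. The least of these numbers is the $\liminf$ along a recurrent lasso on whose cycle it occurs. Likewise, the greatest is the $\limsup$ along a recurrent lasso. ∎

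The *lasso game* is played on the arena until a lasso is formed, and Player 1 wins if that lasso is good. If no lasso is ever formed, she wins if the play satisfies the original objective.

**Lemma 12.** *If Player 1 wins the original game, she wins the lasso game.*

*Proof.* The lasso game is Borel, hence determined. Suppose that Player 2 has a winning strategy in it, and let $T$ be the set of simple histories consistent with that strategy.

In the original game, he keeps a history $h_n\in T$ ending at the current vertex, starting with the empty history. He plays as he would after $h_n$, and updates it by $h_n=h_{n-1}\oplus e_n$. Let $\pi=e_1e_2\cdots$ be a resulting play. Put $x_n=\mathsf{TP}(h_{n-1}e_n)$ and $k_n=\mathrm{ep}(h_n)$.

Every lasso formed is bad, so every removed cycle has payoff at most $0$. Consequently,
$$\mathsf{TP}(\pi_{\le n})\le x_n\le\mathsf{TP}(h_n).\tag{2}$$
Since $\oplus$ preserves positions, $h_n$ has the record of $(k_t,x_t)_{t\le n}$.

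Suppose first that the epochs are unbounded. Lemma 7 gives an infinite branch of $T$ whose payoffs have the same limits as $(x_n)_n$. Player 2 wins this branch, so $\operatorname{Lim}_n x_n\notin U$. By (2), he wins $\pi$.

Suppose now that the epochs are bounded, so that finitely many stacks and cycles occur. If negative cycles are removed infinitely often, the payoff of $\pi$ tends to $-\infty$. Otherwise Lemma 11 applies to a suffix of $(h_n)_n$ and gives $\operatorname{Lim}_n\mathsf{TP}(h_n)\notin U$. Again (2) shows that he wins $\pi$.

Thus Player 2 wins the original game. ∎

**The arena of positions.** Fix a winning strategy $\sigma$ of Player 1 in the lasso game. From now on, let $T$ be the set of simple histories consistent with $\sigma$, and let $S$ be the set of their positions.

For $s\in S$, let $\mu(s)$ be the least payoff among the finitely many histories in $T$ with position $s$. Call a history in $T$ *minimal* if it attains this value. The empty history is the only simple history with its position $s_0$, so $\mu(s_0)=0$.

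For an edge $e$ leaving the vertex of $s$, let $s\cdot e$ be the position of $he$, where $h$ is minimal with position $s$. This does not depend on the choice of $h$. Define an arena $\mathcal H$ with vertex set $S$, in which a position belongs to the owner of its vertex. It has an edge labelled $e$ from $s$ to $s\cdot e$ whenever
$$s\cdot e\in S\quad\text{and}\quad\mu(s\cdot e)\le\mu(s)+w(e).$$
Call this edge *strict* if the inequality is strict.

Suppose that $h$ is minimal with position $s$ and that $he$ is consistent with $\sigma$. Then $he$ is simple or is a good lasso. So $h\oplus e$ lies in $T$, has position $s\cdot e$, and satisfies
$$\mu(s\cdot e)\le\mathsf{TP}(h\oplus e)\le\mathsf{TP}(he)=\mu(s)+w(e).\tag{3}$$
Hence $\mathcal H$ retains every move of Player 2, and at least one move at each position of Player 1.

An edge of $\mathcal H$ *makes progress* if it is strict or raises the epoch. Let $P$ be the set of plays $s_0s_1\cdots$ of $\mathcal H$ that make progress infinitely often or satisfy the following condition:

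- if $\operatorname{Lim}=\liminf$, that $\mu(s_n)\in U$ for almost all $n$;
- if $\operatorname{Lim}=\limsup$, that $\mu(s_n)\in U$ for infinitely many $n$.

This is a max-parity objective. Progress edges get priority $2$. Any other edge, with target $s$, gets priority $1$ if $\mu(s)\notin U$. If $\mu(s)\in U$, it gets priority $0$ in the $\liminf$ case and $2$ in the $\limsup$ case.

A play with finitely many progress edges visits finitely many positions. For such a play, $P$ is equivalent to $\operatorname{Lim}_n\mu(s_n)\in U$.

**Lemma 13.** *Player 1 has a memoryless strategy winning $P$ in $\mathcal H$ from $s_0$.*

*Proof.* Since $P$ is a parity objective, it is enough to give some winning strategy. Player 1 keeps a minimal history $h$ with the current position and plays $\sigma(h)$. After a strict edge, she replaces $h$ by any minimal history with the new position. After a non-strict edge $e$, she replaces it by $h\oplus e$. In that case (3) holds with equality throughout, so $h\oplus e$ is minimal and any removed cycle has payoff $0$.

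If there are finitely many progress edges, Lemma 11 applies after the last one. All lassos formed are good, so $\operatorname{Lim}_n\mu(s_n)\in U$. ∎

*Proof of Theorem 10.* Lemma 12 provides $\sigma$, and Lemma 13 then provides a memoryless strategy $\theta$ in $\mathcal H$. The memory states of $\tau$ are records, and the initial state is $(0,\emptyset)$. At a vertex $v$ of Player 1, in state $m$, it plays the label of the edge $\theta(v,m)$. When either player takes an edge $e$ from a vertex $v$, the state $m$ is updated to the record in $(v,m)\cdot e$.

The epoch of the state is always that of the actual history, and epoch $k$ cannot be reached before step $n_k$. For $n<n_1$, only the initial state is used. For $n_k\le n<n_{k+1}$,
$$\mathrm{mem}_\tau(n)\le(k+1)2^{k^2}\le g(n).$$

It remains to show that $\tau$ wins. A play $\pi=e_1e_2\cdots$ consistent with $\tau$ induces a play $s_0s_1\cdots$ consistent with $\theta$. Put $x_n=\mu(s_{n-1})+w(e_n)$, and let $k_n$ be the epoch of $s_n$. By induction,
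$$\mu(s_n)\le x_n\le\mathsf{TP}(\pi_{\le n}).\tag{4}$$

Suppose first that the epochs are unbounded. The record of $(k_t,x_t)_{t\le n}$ is the record in $s_n$. Since $s_n\in S$, it is the record of a history in $T$. Lemma 7 gives an infinite branch of $T$ whose payoffs have the same limits as $(x_n)_n$. Player 1 wins this branch, so by (4) she wins $\pi$.

Suppose now that the epochs are bounded. Then the play uses finitely many positions and edges of $\mathcal H$. The difference $\mathsf{TP}(\pi_{\le n})-\mu(s_n)$ never decreases, and each strict edge raises it by at least some fixed positive amount. If strict edges are taken infinitely often, the payoff of $\pi$ tends to $+\infty$. Otherwise there are finitely many progress edges, and $P$ gives $\operatorname{Lim}_n\mu(s_n)\in U$. By (4), Player 1 wins $\pi$. ∎

*Proof of Theorem 1.* A strategy of bounded growth is a finite-memory strategy, so item 1 follows from Lemma 2 and Theorem 10. Item 2 follows from Lemma 3 and [2, Corollary 17], by which a step counter suffices for $\overline{\mathsf{MP}}_{\ge0}$ over finitely branching arenas. Item 3 follows from Theorems 5 and 6 and Corollary 9. ∎

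## 7 Conclusion

Over finitely branching arenas with rational weights, the twelve classical objectives fall into four classes, whose sufficient rates are all rates, $\omega(1)$, $\Omega(n)$ and $\omega(n)$. The gap between total and mean payoff comes from cycles. Deleting a negative cycle can only raise later total payoffs, whereas repeating one may be needed to dilute a loss in the mean payoff.

Theorems 5 and 6 use weights with unbounded denominators. For integer weights, Lemma 3 and Corollary 9 still apply, but we do not know whether linear growth suffices for $\underline{\mathsf{MP}}_{\ge0}$ and $\overline{\mathsf{MP}}_{>0}$. It would also be useful to know for which finitely presented arenas the strategies of Theorem 10 can be computed.

## A Missing proof for Section 3

We prove Lemma 2 for $\underline{\mathsf{TP}}_{=+\infty}$. By [3], the weights must have unbounded denominators. As in [2, Theorem 10], Ramsey's theorem is used to defeat finite memory.

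*The arena.* Player 2 owns vertices $p_\alpha$ for $\alpha\in\mathbb N\cup\{\omega\}$, and the play starts at $p_\omega$. Player 1 owns the *offers* $(F,\delta)$, where $F=\{\beta_1<\dots<\beta_k\}\subseteq\mathbb N$ is finite and non-empty, and $\delta$ is a positive rational with $k\delta\le1$.

At $p_\alpha$, Player 2 has two kinds of option. He may *restart*, moving to $p_\omega$ with weight $1$. He may also pick an offer and an index $i$ with $\beta_i<\alpha$, moving to that offer with weight $-i\delta$. At the offer, Player 1 picks an index $j$ and moves to $p_{\beta_j}$ with weight $j\delta$.

To make the arena finitely branching, enumerate the options at $p_\alpha$, allowing repetitions, and replace them by a chain with weights $1$. After $n$ edges of the chain, Player 2 may take the $n$-th option with its weight reduced by $n$. If he stays on a chain forever, he loses.

*Player 1 wins.* She answers $j=i$. The subscript $\alpha$ then decreases strictly between restarts. So a play that does not stay on a chain restarts infinitely often. The payoff is always at least the number of restarts minus $1$, and hence tends to $+\infty$.

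*Finite memory loses.* Let $\sigma$ have fewer than $k$ states. For $t\ge1$, put $\delta_t=2^{-t}/k$ and $M_t=3/\delta_t$. For every $k$-element set $F$, some index is never picked by $\sigma$ at $(F,\delta_t)$. By the infinite Ramsey theorem, there are an infinite set $H_t\subseteq\mathbb N$ and an index $i_t$ that $\sigma$ never picks at $(F,\delta_t)$ for any $k$-element set $F\subseteq H_t$. Call $\alpha\in\mathbb N$ *$t$-rich* if at least $kM_t$ elements of $H_t$ lie below it.

After each visit to $p_\omega$, Player 2 plays in stages $t=1,2,\dots$, where stage $t$ starts at a $t$-rich subscript. At $p_\omega$ itself, he acts as if he were at some $1$-rich subscript.

At $p_\alpha$ in stage $t$, he picks the index $i_t$ and an offer $(F,\delta_t)$ with $|F|=k$. The first $i_t$ elements of $F$ are the $i_t$ largest elements of $H_t$ below $\alpha$. The others are $(t+1)$-rich elements of $H_t$ above $\alpha$. Player 1 answers with some $j\ne i_t$.

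- If $j>i_t$, she gains at most $2^{-t}$, and stage $t+1$ begins.
- If $j<i_t$, she loses at least $\delta_t$, and the stage continues. The number of elements of $H_t$ below the subscript drops by at most $k$.

Richness allows Player 2 to make $M_t$ offers in stage $t$. If all of them end in losses, Player 1 has lost at least $3$, and he restarts.

Between restarts, her gains total at most $\sum_t2^{-t}=1$. From one visit to $p_\omega$ to the next, the payoff thus changes by at most $1-3+1<0$. So the payoff is at most $1$ at each of the infinitely many visits to the vertices $p_\alpha$, and $\sigma$ loses. ∎
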